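# Sensing capacity and the worst-case cost of classical surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which resource fixes the cost of learning a tunable quantum system whose $d$ parameters are correlated or act more than once? We give nearly matching bounds for two noiseless models, at constant mean-squared error and in the worst case over the parameter-independent dynamics. The first model is evolution under $H_0+\sum_jx_jH_j$, with unrestricted $H_0$, distinct Pauli terms $H_j$ of bounded overlap, and arbitrarily correlated Gaussian couplings of polynomially bounded strength. Its cost is governed by the value $\mathcal C$ of an explicit concave program, which we call the sensing capacity. When $\mathcal C\gg\log^3d$, the logarithm of the query complexity lies between $(\mathcal C/\log^3d)^{1-o(1)}$ and $O(\mathcal C\log d)$. The second model applies a layer of $d$ rotations a fixed number $r>120$ of times, between arbitrary fixed blocks. For uniformly random angles it requires $2^{d^{1-120/r}}$ queries, even with coherent access, so brute-force surrogates are nearly optimal for large constant $r$. Under exponential hardness assumptions, the same bound holds for the surrogate size, or the learning time, of polynomial-size circuits. The lower bounds follow from a protocol that converts continuous parameters into a nearly maximal number of reproducible bits in constantly many rounds.

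## I. Introduction

A classical surrogate is trained on data from a tunable quantum device and then predicts its expectation values without it. Two general constructions are available. One fits the full Fourier expansion, at a cost exponential in the number $d$ of parameters [2]. The other keeps the low-degree terms, at a cost exponential in the mean squared gradient [3]. Other guarantees use additional structure, such as noise [4,5], a small parameter range [6,7] or low tensor rank [8].

Wang, Du and Tao [1] asked which quantum resource governs this cost. They proposed the dynamical stabilizer entropy (DSE), an entropy of the Fourier weights of the target function, and showed that low DSE suffices for learning. Two gaps remain. Their lower bound for DSE $M$ concerns errors $\epsilon=O(4^{-M})$, where it is only polynomial in $1/\epsilon$. Their theory also treats independent angles, each used once, and they leave open a measure for the correlated parameters of Hamiltonian simulation.

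Hardness at constant error is not obvious for continuous inputs. A circuit can read a bit string exactly and evaluate a hard function on it. A few uses of a rotation give only a noisy estimate of its angle, and averaging over the noise erases a generic function of many estimates. Indeed, one layer of rotations is learnable with polynomially many queries, whatever precedes and follows it (SI G). This leads to our question: *Does the limited precision with which a quantum system senses its parameters make it easier to learn?*

We show that, in the worst case, it barely helps. For Hamiltonian dynamics with Gaussian couplings, a single computable quantity determines the exponent of the learning cost, up to lower-order factors. For circuits, constantly many layers already make the cost nearly exponential in $d$. It follows that no subadditive resource measure bounding this cost can improve much on counting the gates of a layer.

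The mechanism is analog-to-digital conversion. Adaptive entangled measurements can extract a long bit string that is the same in almost every run on the same input, although no single parameter is measured precisely. Any Boolean function of that string then survives in the expectation value.

## II. Main Result

### A. Problem setup

The target is $f(x)=\langle0|U(x)^\dagger OU(x)|0\rangle$, with $\|O\|\le1$ and $x\sim\mathbb D$. A surrogate $h$ has risk
$$\mathsf R(h)=\mathbb E_{x\sim\mathbb D}|h(x)-f(x)|^2 .$$
A *query* chooses $x$ and returns one measurement outcome of $O$. The query complexity of a class is the least number of adaptive queries that achieves $\mathsf R(h)\le\epsilon$ with probability at least $2/3$ for every member. Throughout, $\epsilon\in(0,1)$ is fixed and $d\ge2$.

**Hamiltonian dynamics.** Here
$$U(x)=\exp\Big[-it\Big(H_0+\sum_{j=1}^dx_jH_j\Big)\Big],\qquad x\sim N(0,\Sigma).$$
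The terms $H_j$, with $\|H_j\|\le1$, are known, as are $t$ and $\Sigma$. The operators $H_0$ and $O$ are unknown and may act on additional qubits. There is no restriction on the norm or locality of $H_0$. We denote the query complexity by $Q_{\rm Ham}$.

The terms are *$a$-controllable* if every $w\in[-a,a]^d$ equals $(\operatorname{Tr}\rho H_j)_j$ for some state $\rho$. Distinct nonidentity Pauli strings, each overlapping at most $D$ others, satisfy this with $a=1/(D^2+1)$ (SI D). This covers the usual lattice spin models.

**Layered circuits.** Here
$$U(x)=V_rR(x)V_{r-1}\cdots V_1R(x)V_0,\qquad R(x)=\bigotimes_{j=1}^de^{-ix_jZ_j/2},$$
with $x$ uniform on $[-t,t]^d$ and $0<t\le\pi$. The unknown blocks $V_i$ are arbitrary unitaries on any number of qubits. We denote the query complexity by $Q_r$.

### B. Sensing capacity

For the Hamiltonian model, define
$$\mathcal C=\max\Big\{\ln\det\big(I+t^2\Sigma^{1/2}\Gamma\Sigma^{1/2}\big):\ \Gamma\succeq0,\ \Gamma_{jj}\le1\text{ for all }j\Big\}.\tag{1}$$
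This is twice the largest mutual information between $x$ and a Gaussian measurement with Fisher matrix $t^2\Gamma$. The diagonal constraint expresses the Heisenberg limit for each coupling. The off-diagonal entries express the freedom to entangle probes.

The capacity is nondecreasing in $t$ and $\Sigma$. By Fischer's determinant inequality, it is additive over independent groups of couplings. Independent couplings with variances $\sigma_j^2$ have $\mathcal C=\sum_j\ln(1+t^2\sigma_j^2)$. A covariance of rank $m$ has $\mathcal C\le m\ln(1+t^2d\|\Sigma\|)$.

### C. Classical learnability in terms of the sensing capacity

The following theorem is proved in SI D.

**Theorem 1.** *In the Hamiltonian model, $\log Q_{\rm Ham}=O(1+\mathcal C\log d)$. Conversely, fix $\gamma\in(0,1)$ and $a,p>0$. Suppose that the terms are $a$-controllable, that $t^2\|\Sigma\|\le d^p$, and that $\mathcal C/\log^3d$ exceeds a constant depending only on $\epsilon,\gamma,a,p$. Then*
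$$\log Q_{\rm Ham}\ge\big(\mathcal C/\log^3d\big)^{1-\gamma}.$$

For controllable terms of polynomially bounded strength, quasi-polynomially many queries therefore suffice if and only if $\mathcal C$ is polylogarithmic. Independent couplings of unit variance give $\log Q_{\rm Ham}=d^{1+o(1)}$ already at constant time.

Continuous evolution supplies arbitrarily small fractions of a rotation. A circuit has only a fixed number of whole rotations, yet nearly the same law holds. The proof is in SI E.

**Theorem 2.** *Fix $r>120$. For all sufficiently large $d$ and all $t\le\pi$ with $t^2d^{1-120/r}\ge1$,*
$$t^2d^{\,1-120/r}\le\log Q_r\le O(t^2d\log d).$$
*The lower bound also holds for learners that apply $U(x)$ and $U(x)^\dagger$ coherently, with $x$ in superposition.*

**Remark.** The upper bounds use only random inputs and are versions of gradient truncation [3]. The main contribution is the lower bounds, which hold for every fixed $\epsilon<1$. The constant $120$ is not optimized.

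Theorem 2 restricts possible resource theories of learning, as proved in SI G.

**Corollary 1.** *Let $t=\pi$. Suppose a nonnegative measure $\mathcal R$ on tunable circuits has three properties:*

1. *It does not increase when idle qubits or fixed gates are appended or prepended.*
2. *$\mathcal R(U_2U_1)\le\mathcal R(U_1)+\mathcal R(U_2)$ for circuits sharing the input $x$.*
3. *For every $\rho$, the functions of circuits with $\mathcal R\le\rho$ are learnable with $d^{O(1+\rho)}$ queries.*

*Then one layer has $\mathcal R(R)\ge d^{1-o(1)}$, although $Q_1\le\operatorname{poly}(d)$.*

The number of rotation gates has all three properties and equals $d$ on one layer.

### D. Digitization of continuous parameters

**Definition 1.** A *$(\kappa,\delta)$-digitizer* is an $x$-dependent experiment with outcome $\hat c\in\{0,1\}^\kappa$, together with a function $c$, such that $\Pr[\hat c\ne c(x)]\le\delta$ and $c(x)$ is within total variation distance $\delta$ of uniform. Probabilities include the choice of $x\sim\mathbb D$.

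Both lower bounds rest on the next lemma, proved in SI B. It uses the phase operation $\mathcal O_y|\beta\rangle=e^{i\beta\cdot y}|\beta\rangle$.

**Lemma 1.** *Fix an integer $q\ge1$ and put $b=(64q)^q$. Let $k$ be a sufficiently large power of $b$, and let $\kappa\le k/20$. Suppose $y=y(x)\in\mathbb R^k$ has independent symmetric coordinates with $\mathbb Ey_i^2=1$ and $\mathbb Ey_i^4\le4$. Then there is a $(\kappa,O(1/\log k))$-digitizer made of $\operatorname{poly}(k)$ fixed gates and $q$ calls to $\mathcal O_y$, with*
$$\beta\in k^{-2}\mathbb Z^k,\qquad\|\beta\|_\infty\le k^{5/q}.$$
*Its function $c$ can be taken to be a polynomial-size classical circuit applied to any prescribed approximation $\tilde y(x)$ with $\|\tilde y-y\|_\infty\le k^{-4}$.*

Reading the signs of all $y_i$ in one round would need phases of order $k$. Lemma 1 instead narrows down a short list of candidate labels and measures only the linear forms that distinguish them.

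### E. Separation between quantum circuits, classical simulators and learners

The hard circuits of Theorem 2 contain a large truth table. Since the digitizer is efficient, the table can be replaced by a hard function. We use two assumptions, each for some $\alpha>0$ and all large $\kappa$.

- **(A)** Some $g:\{0,1\}^\kappa\to\{\pm1\}$ has polynomial-size bounded-error quantum circuits, but no classical circuit of size $2^{\alpha\kappa}$ agrees with it on $2/3$ of the inputs. Hard-core bits of elliptic-curve discrete logarithms are candidates [29].
- **(B)** Some polynomial-time keyed family $g:\{0,1\}^\kappa\to\{\pm1\}$ cannot be distinguished from a random function with advantage $1/3$ by quantum circuits of size $2^{\alpha\kappa}$ making superposition queries.

**Theorem 3.** *Fix $r>120$ and $t=\pi$, and let $d$ be large.*

1. *Under (A), there are polynomial-size $r$-layer circuits for which every classical circuit with risk at most $1/4$ has size at least $2^{d^{1-120/r}}$.*
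2. *Under (B), there is a keyed family of polynomial-size $r$-layer circuits, each simulated with risk $o(1)$ by a polynomial-size classical circuit given the key. Every quantum learner achieving risk $1/4$ on this family, even with coherent access, needs time at least $2^{d^{1-120/r}}$ to train and evaluate its surrogate.*

The proof is in SI F. The degrees of the polynomials depend on $r$.

## III. Discussions

DSE certifies that an individual function is learnable. The sensing capacity instead determines how hard the dynamics can be, given controllable terms, a Gaussian input distribution and an evolution time. Within this model, a substantially faster surrogate must use further information about $H_0$ or $O$.

The hard instances are engineered and noiseless. We prove nothing about typical circuits, local backgrounds of bounded strength, or general circuits in which each angle occurs once. We also do not know whether the rate $1/r$ in Theorem 2 is optimal. Finding the right capacity for non-Gaussian correlated inputs, or for terms that are not controllable, is a natural next step.

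## References

[1] X. Wang, Y. Du, D. Tao, *Learnable yet not simulable: a quantum resource theory of learning models*, arXiv:2608.02325.
[2] F. Schreiber, J. Eisert, J. Meyer, Phys. Rev. Lett. 131, 100803 (2023).
[3] Y. Du, M.-H. Hsieh, D. Tao, arXiv:2408.12199.
[4] E. Fontana et al., arXiv:2306.05400.
[5] W.-Y. Liao et al., arXiv:2507.17470.
[6] S. Lerch et al., arXiv:2411.19896.
[7] S. R. Nair, C. Ferrie, arXiv:2604.25631.
[8] S. Shin, R. Sweke, J. Eisert, arXiv:2611.35116.
[9] Y. Liu, S. Arunachalam, K. Temme, Nat. Phys. 17, 1013 (2021).
[10] C. Gyurik, V. Dunjko, arXiv:2306.16028.
[11] S. Jerbi et al., *Shadows of quantum machine learning*, Nat. Commun. 15 (2024).
[12] A. Bogdanov, E. Mossel, *On extracting common random bits from correlated sources*, IEEE Trans. Inf. Theory 57 (2011).
[13] A. Ta-Shma, *Inverting well conditioned matrices in quantum logspace*, STOC 2013.
[14] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson, *Spherical cubes and rounding in high dimensions*, FOCS 2008.
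[15] M. Hopkins et al., *Replicability in high dimensional statistics*, FOCS 2024.
[16] A. Naor, O. Regev, *An integer parallelotope with small surface area*, J. Funct. Anal. 285 (2023).
[17] K. Mulmuley, U. Vazirani, V. Vazirani, Combinatorica 7, 105 (1987).
[18] A. Kalai, S. Vempala, J. Comput. Syst. Sci. 71, 291 (2005).
[19] B. Derrida, J. Physique Lett. 46, 401 (1985).
[20] Z. Eldredge et al., Phys. Rev. A 97, 042337 (2018).
[21] A. Belovs, D. Yolcu, arXiv:2301.02003.
[22] L. Laneve, arXiv:2506.20484.
[23] S. Bobkov, M. Ledoux, Probab. Theory Relat. Fields 107, 383 (1997).
[24] E. Farhi, J. Goldstone, S. Gutmann, M. Sipser, Phys. Rev. A 60, 4331 (1999).
[25] P. Facchi, S. Pascazio, Phys. Rev. Lett. 89, 080401 (2002).
[26] J. Shirley, Phys. Rev. 138, B979 (1965).
[27] D. Kane, T. Tao, *A bound on partitioning clusters*, Electron. J. Combin. 24 (2017).
[28] R. Impagliazzo, L. Levin, M. Luby, *Pseudo-random generation from one-way functions*, STOC 1989.
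[29] D. Bernstein, T. Lange, *Non-uniform cracks in the concrete*, ASIACRYPT 2013.

## SI A. Preliminary

### 1. Notation

We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. Norms and inner products of functions are those of $L^2(\mathbb D)$. Hidden constants may depend on the fixed parameters. Intermediate measurements are deferred in the usual way, so all circuits are unitary.

### 2. Literature review

**Hardness of classical surrogates.** The separations in [9–11] use discrete inputs that a circuit reads exactly. Theorem 3 transfers this type of argument to continuous inputs with constant reuse. The closest lower bound for continuous inputs that we know is that of [1], discussed above.

**Reproducible rounding.** Independent noise obstructs the extraction of many common bits [12]. A single phase can be rounded consistently with a random shift [13]. Spherical cubes [14] tolerate noise of order $k^{-1/2}$ in each of $k$ coordinates and are closely tied to replicable estimation [15]. Naor and Regev [16] use a recursion over scales to construct tilings. Our rounding borrows random isolation [17], exponential perturbations [18] and the tree structure of Derrida's energy model [19].

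**Collective phases and catalysts.** Entangled sensing of linear forms is studied in [20]. Our implementation with whole rotations follows the idea of catalytic state conversion [21], which has been connected to quantum signal processing in [22].

## SI B. Digitization from linear phases—Proof of Lemma 1

### 1. Construction of the digitizer

Write $k=b^L$ and arrange $[k]$ as the leaves of a complete $b$-ary tree. Identify each node with its set $B$ of leaves. Leaves have height zero. Set
$$\theta=\frac1{64q},\qquad \eta_\ell=\frac{\theta^\ell}{\ln k},\qquad w_\ell=16\theta^{\ell+1},\qquad J=\lceil k^{1/q}\rceil,\qquad \tau=\frac{\eta_L}{2\ln k}.$$
Then $\theta^L=k^{-1/q}$, and $2\tau\le w_\ell$ for $\ell<L$.

For each internal node $B$ and each $z\in\{\pm1\}^B$, draw an independent exponential variable $\xi_B(z)$ of mean one. Define scores by $S_{\{i\}}(z)=zy_i$ and, at height $\ell\ge1$,
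$$S_B(z)=\sum_{B'\text{ child of }B}S_{B'}(z_{B'})+\eta_\ell\,\xi_B(z).$$
Thus $S_B(z)$ is the linear form $z\cdot y_B$ plus a known offset. Let $\Delta_B(z)=\max S_B-S_B(z)$, and let $z^*$ maximize the score of the root.

**Lemma 2.** *For every $y$, the following hold together with probability $1-O(1/\log k)$ over $\xi$.*

- *(a) Every nonroot node $B$ of height $\ell$ has $\Delta_B(z_B^*)\le w_\ell$.*
- *(b) At every such node, at most $J$ strings have $\Delta_B(z)\le2w_\ell$.*
- *(c) Every $z\ne z^*$ has $\Delta_{[k]}(z)>2\tau$.*

We prove Lemma 2 in the next subsection.

*Proof of Lemma 1.* The proof has five steps.

**Search with approximate scores.** Each leaf keeps both signs. Each internal node considers all concatenations of strings kept by its children and keeps the $J$ with the largest estimated scores. The root outputs its best string.

Suppose (a)–(c) hold and every estimate has error at most $\tau$. We claim that every nonroot node keeps $z_B^*$. By induction, this string is a candidate. Any candidate with at least as large an estimate has $\Delta_B\le w_\ell+2\tau\le2w_\ell$. By (b) there are at most $J$ such strings, including $z_B^*$, which proves the claim. By (c), the root outputs $z^*$.

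**Rounds.** Put $m=\lceil L/q\rceil$. At each height $0,m,2m,\dots$ below $L$, estimate $z\cdot y_B$ to within $k^{-3/q}$ for all nodes and all kept strings. There are at most $q$ such rounds. A candidate in the next $m$ heights concatenates at most $b^m\le bk^{1/q}$ measured strings. Its error is therefore at most $bk^{-2/q}\le\tau/2$.

**One call per round.** By Markov's inequality, $\|y\|_1\le k^2$ except with probability $1/k$. For a form $Y=z\cdot y_B$, prepare a pointer in the uniform superposition of $n\in\{0,\dots,M-1\}$. Here $M$ is a power of two in $[2\pi k^{2+3/q},4\pi k^{2+3/q})$. Apply the phase $e^{inY/k^2}$ and measure in the Fourier basis. Standard phase estimation gives $Y$ to within $k^{-3/q}$ with probability at least $8/\pi^2$.

The median of $O(\log k)$ pointers fails with probability at most $k^{-3}$. There are at most $qk^2$ forms, so all estimates succeed with probability $1-O(1/k)$.

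The phases of all pointers in a round multiply to $e^{i\beta\cdot y}$. We compute $\beta$ from the pointers, call $\mathcal O_y$, and uncompute $\beta$. Each coordinate belongs to at most $J$ forms, so
$$\|\beta\|_\infty=O(Jk^{3/q}\log k)\le k^{5/q}.$$

**A short description of the perturbations.** Run the search twice, once with the measurements and once classically on $\tilde y$. The two runs read at most $M_0=2kJ^b$ entries of $\xi$.

Write each entry as $-\ln u$, with $u$ uniform on $(0,1)$, and let the searches use $u$ rounded up to $k$ binary digits. The error is at most $2^{-k/2}$ unless $u<2^{-k/2}$. A union bound over the entries read shows that rounding adds less than $\tau/2$ to every score, except with exponentially small probability.

At the leaves, (a) gives $|y_i|-z_i^*y_i\le w_0\le1/4$. Hence the event
$$\mathcal G=\{\text{both searches output the same }z,\text{ and }z_iy_i\ge-\tfrac12\text{ for all }i\}$$
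has probability $1-O(1/\log k)$. This probability is unchanged if the rounded table is only $M_0$-wise independent. A random polynomial of degree less than $M_0$ over $\mathbb F_{2^{2k}}$ provides such a table. Fix a polynomial attaining at least the average probability. Both searches now have polynomial size. Let $c_0(x)$ be the classical output.

**Uniformity.** The Paley–Zygmund inequality gives $\Pr[|y_i|>1/2]\ge9/64$. By symmetry and independence, every $z$ satisfies
$$\Pr[c_0=z\text{ and }\mathcal G]\le(1-9/128)^k\le(15/16)^k.$$
The leftover hash lemma [28] says that a distribution with largest mass $\mu$ has an $\mathbb F_2$-linear image on $\kappa$ bits within $\sqrt{2^\kappa\mu}$ of uniform. Apply it to $c_0$ conditioned on $\mathcal G$. Since $\log(16/15)>1/20$, the distance is $2^{-\Omega(k)}$. Applying this linear map to both outputs gives $c$ and $\hat c$. ∎

### 2. Proof of Lemma 2

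Let $N_B(u)$ count the strings with $\Delta_B\le u$. For an internal node of height $\ell$ and an integer $n\ge0$, we claim that
$$\Pr[N_B(u)>n]\le(1-e^{-u/\eta_\ell})^n.\tag{2}$$
We may assume $1\le n<2^{|B|}$. Condition on the children's scores, on which $n$ strings score highest, and on all the other scores, whose maximum we call $s$. The top scores are then independent. By memorylessness, each exceeds $s$ by a variable that dominates an exponential of mean $\eta_\ell$. The event $N_B(u)>n$ requires all these excesses to be at most $u$, which proves (2).

Taking $n=1$ at the root shows that (c) fails with probability at most $1/\ln k$. Since $2w_\ell/\eta_\ell=(\ln k)/(2q)$, taking $n=J$ shows that (b) fails at an internal node with probability at most $\exp(-k^{1/(2q)})$. It holds trivially at leaves. Summing (2) over $n$, and using $N_B\le2$ at leaves, also gives
$$\mathbb EN_B(u)\le2e^{u/\eta_\ell}.\tag{3}$$

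For (a) we use a consequence of the Poincaré inequality for the exponential law [23]. If $\Psi$ is a function of independent mean-one exponentials with Euclidean Lipschitz constant $\Lambda$, then
$$\Pr[\Psi-\mathbb E\Psi\ge u]\le3e^{-u/(2\Lambda)}.\tag{4}$$

Fix a nonroot node $B$ of height $\ell$. Condition on all perturbations except those of its strict ancestors. This determines $S_B$ and a maximizer $z^\circ$. Define
$$W(z)=\max\{S_{[k]}(z'):z'_B=z\}-S_B(z).$$
Different $z$ involve disjoint sets of ancestor variables, so the $W(z)$ are independent and identically distributed. Each is a maximum of affine functions whose nonzero coefficients are $\eta_{\ell+1},\dots,\eta_L$. Thus $W(z)-W(z^\circ)$ has mean zero and Lipschitz constant at most $2\eta_{\ell+1}$.

If $z_B^*=z$, then $W(z)-W(z^\circ)\ge\Delta_B(z)$. Put $\lambda=1/(4\eta_{\ell+1})$, so that $1/\eta_\ell\le\lambda/2$. By (4) and (3),
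$$
\begin{aligned}
\Pr[\Delta_B(z_B^*)>w_\ell]&\le3\,\mathbb E\sum_{z:\Delta_B(z)>w_\ell}e^{-\lambda\Delta_B(z)}\\
&\le3\int_{w_\ell}^\infty\lambda e^{-\lambda u}\,\mathbb EN_B(u)\,du\le12e^{-\lambda w_\ell/2}=12k^{-2}.
\end{aligned}
$$
A union bound over at most $2k$ nodes completes the proof. ∎

## SI C. From digitization to learning lower bounds

Given a $(\kappa,\delta)$-digitizer and $g:\{0,1\}^\kappa\to\{\pm1\}$, write $g(\hat c)$ onto a qubit and measure $Z$ there. The expectation value $f_g(x)=\mathbb E[g(\hat c)\mid x]$ satisfies $\|f_g-g\circ c\|^2\le4\delta$.

**Lemma 3.** *Let $\mathbb D$ be atomless, and let $\delta$ be sufficiently small in terms of $\epsilon$. Suppose $c(x)$ is within $\delta$ of uniform and $\|f_g-g\circ c\|^2\le5\delta$ for every $g$. Suppose a learner either receives $T$ one-bit answers or makes $T$ quantum queries to $g$. For uniformly random $g$, it achieves risk at most $\epsilon$ with probability at most*
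$$(2^\kappa+1)^T\exp\big[-(1-\epsilon)2^\kappa/4\big].$$

*Proof.* Change $c$ on a set of measure at most $\delta$ to obtain an exactly uniform $c'$. If $\|h-f_g\|^2\le\epsilon$, then
$$\|h-g\circ c'\|^2\le(\sqrt\epsilon+5\sqrt\delta)^2\le(1+\epsilon)/2.$$
Since $g\circ c'$ is a unit vector, $h\ne0$ and $\langle h/\|h\|,g\circ c'\rangle\ge\sqrt{(1-\epsilon)/2}$.

For fixed $h$, this inner product is $\sum_ug(u)a_u$, where $\sum_ua_u^2\le2^{-\kappa}$ by Cauchy–Schwarz. By Hoeffding's inequality, $h$ is accurate for at most a fraction $\pi_0=\exp[-(1-\epsilon)2^\kappa/4]$ of all $g$.

With its randomness fixed, a learner receiving $T$ bits has at most $2^T$ possible outputs. This proves the first case.

For quantum queries we follow [24]. The purified final state is a vector-valued polynomial of degree at most $T$ in the values of $g$. All final states therefore lie in one subspace, whose projector $\Pi$ has rank at most $(2^\kappa+1)^T$. If $\{E_h\}$ is the final measurement, the average success probability is at most $\sum_h\pi_0\operatorname{Tr}(E_h\Pi)=\pi_0\operatorname{Tr}\Pi$. ∎

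In particular, for large $\kappa$, success probability $2/3$ requires $\log T\ge\kappa/2$.

## SI D. Capacity-dependent bounds—Proof of Theorem 1

Let $\Gamma$ attain the maximum in (1). Put $F=t^2\Sigma^{1/2}\Gamma\Sigma^{1/2}$, with eigenvalues $F_l$, and let $\nu=\sum_lF_l/(1+F_l)$. The inequalities $u/(1+u)\le\ln(1+u)\le u$ and $\|\Gamma\|\le d$ give
$$\nu\le\mathcal C\le\nu\big[1+\ln(1+t^2d\|\Sigma\|)\big].\tag{5}$$

### 1. Upper bound

For $v\in[-1,1]^d$, the matrix $vv^{\mathsf T}$ is feasible in (1). Differentiating the objective from $\Gamma$ toward it gives
$$t^2v^{\mathsf T}\Sigma^{1/2}(I+F)^{-1}\Sigma^{1/2}v\le\nu.$$
Write $x=\Sigma^{1/2}\zeta$, with $\zeta$ standard Gaussian. Since $|\partial f/\partial x_j|\le2t$, we obtain
$$(\nabla_\zeta f)^{\mathsf T}(I+F)^{-1}\nabla_\zeta f\le4\nu.$$
Expand $f$ in orthonormal Hermite polynomials in an eigenbasis of $F$. Taking expectations yields
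$$\sum_{n\in\mathbb N^d}\hat f(n)^2\sum_l\frac{n_l}{1+F_l}\le4\nu.$$
Keeping the indices with $\sum_ln_l/(1+F_l)\le8\nu/\epsilon$ therefore loses at most $\epsilon/2$. With $\lambda=2\ln(2d)$, their number $n_0$ satisfies
$$n_0\le e^{8\lambda\nu/\epsilon}\prod_l\big(1-e^{-\lambda/(1+F_l)}\big)^{-1}\le2e^{\mathcal C}(2d)^{16\nu/\epsilon}.$$
Indeed, a factor with $F_l\le1$ is at most $(1-1/(2d))^{-1}$. Every other factor is at most $1+(1+F_l)/\lambda\le1+F_l$.

Each coefficient has an unbiased single-query estimator of variance at most one. By Markov's inequality, $\lceil6n_0/\epsilon\rceil$ random queries give squared estimation error at most $\epsilon/2$ with probability $2/3$. With (5), this proves the upper bound.

### 2. Lower bound

Choose $q=\lceil20/\gamma\rceil$. Let $k$ be the largest power of $b$ with
$$k^{1+10/q}\le c_1\nu/\log^2d,$$
where $c_1$ is a small constant. By (5), $k=\Omega\big((\mathcal C/\log^3d)^{1-\gamma/2}\big)$. In particular $k$ is large, and $k\le\nu/2\le d$.

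**Independent features.** Let $e_l$ be an orthonormal eigenbasis of $t^2\Gamma^{1/2}\Sigma\Gamma^{1/2}$, whose eigenvalues are again $F_l$. Put $v_l=\Gamma^{1/2}e_l$. The variables $t\,v_l\cdot x$ are independent $N(0,F_l)$, and $\sum_lv_{lj}^2=\Gamma_{jj}\le1$.

Since $\sum_l\min(F_l,1)\ge\nu$, greedy grouping gives $k$ disjoint sets $I_i$ with
$$\sigma_i^2:=\sum_{l\in I_i}F_l\ge\frac\nu{2k}.$$
By Hoeffding's inequality and a union bound, signs can be chosen so that the vectors $u_i=\sum_{l\in I_i}\pm v_l$ satisfy
$$u_{ij}^2\le O(\log d)\sum_{l\in I_i}v_{lj}^2\qquad\text{for all }i,j.$$
Let $M$ have rows $u_i/\sigma_i$. Then $tMx$ is standard Gaussian in $\mathbb R^k$, and every column of $M$ has squared norm $O(k\log d/\nu)$.

**Small phases.** Let $P$ be a Haar-random orthogonal matrix. Apply Lemma 1 with $\kappa=\lfloor k/20\rfloor$ to $y=tPMx$, using one circuit for all $P$. A call has phase
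$$\beta\cdot y=-(t/q)\,w\cdot x,\qquad w=-qM^{\mathsf T}P^{\mathsf T}\beta.$$
The vector $y$ is independent of $P$, and hence so is the distribution of $\beta$ at each call. For fixed unit vectors $u,u'$, we have $\Pr[|u'\cdot Pu|>s]\le2e^{-ks^2/2}$. Take $s^2=6\ln d/k$ and use $\|\beta\|_2\le k^{1/2+5/q}$. Except with probability $2d^{-2}$,
$$\|w\|_\infty=O\big(k^{1/2+5/q}\log d/\sqrt\nu\big)\le a.$$
Replace $w$ by zero whenever this fails. By a hybrid argument, the final state changes by $O(1/d)$ on average. Some fixed $P$ therefore gives a $(\kappa,\delta)$-digitizer with $\delta=O(1/\log k)$ that uses only $w\in[-a,a]^d$.

**Implementation by evolution.** For each of the finitely many $w$, let $|\phi_w\rangle$ purify a state with $\langle H_j\rangle=w_j$. Put
$$\Pi=\sum_w|w\rangle\langle w|\otimes|\phi_w\rangle\langle\phi_w|,\qquad V(x)=\sum_jx_jH_j.$$
The strong-coupling Zeno limit [25] states that
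$$\lim_{\Omega\to\infty}e^{-is[\Omega(I-\Pi)+V(x)]}\,\Pi=e^{-is\Pi V(x)\Pi}\,\Pi.$$
Prepare $|\phi_w\rangle$, evolve for $s=t/q$, and undo the preparation. In the limit this applies the required phase.

Implement the fixed gates, including the evaluation of $g$, by short strong pulses. By dominated convergence, a piecewise constant background $G(s)$ on $[0,t]$ then approximates $f_g$ arbitrarily well in $L^2(\mathbb D)$.

**Removing time dependence.** We use a Floquet clock [26]. The evolution is continuous in $G\in L^1[0,t]$, uniformly in $x$. We may thus take $G(s)=\sum_mG_me^{im\omega s}$ to be a Hermitian trigonometric polynomial, where $\omega=2\pi/t$.

Add a clock of dimension $n$, with number operator $\hat N$ and truncated shifts $T_m|j\rangle=|j+m\rangle$. Set
$$H_0=\omega\hat N+\sum_mT_m\otimes G_m.$$
In the interaction picture of $\omega\hat N$, the shift $T_m$ becomes $e^{im\omega s}T_m$. The uniform clock state $u$ satisfies $\|T_mu-u\|\le\sqrt{|m|/n}$. By Duhamel's formula, the evolution from $u$ reproduces that of $G(s)$ with error at most $t\sum_m\|G_m\|\sqrt{|m|/n}$. This tends to zero as $n$ grows. A change of clock basis turns $u$ into $|0\rangle$.

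For every $g$, the class therefore contains a function within squared distance $5\delta$ of $g\circ c$, with a Pauli observable. Each query returns one bit. Lemma 3 gives
$$\log Q_{\rm Ham}\ge\kappa/2\ge(\mathcal C/\log^3d)^{1-\gamma}.\qquad∎$$

### 3. Pauli terms are controllable

Use $1/a=D^2+1$ colors so that two terms of the same color neither overlap nor overlap a common term. On $N$ qubits, associate with each color the state
$$2^{-N}\prod_{j\text{ of that color}}(I+w_jH_j/a).$$
No term equals a product of two or more terms of one color. Hence $\langle H_i\rangle$ is $w_i/a$ if $i$ has that color and zero otherwise. The uniform mixture over colors has $\langle H_i\rangle=w_i$.

## SI E. Constantly many rotation layers—Proof of Theorem 2

### 1. Reduction to a catalytic phase gate

The next lemma supplies small phases from whole rotations. Its accuracy is paid for once, when a reusable state is prepared.

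**Lemma 4.** *Let $0<A\le1/2$ and let $s\ge1$ be an integer. There is a state $\chi(x)\in\mathbb C^{2s+1}$, prepared with $2s$ uses of $e^{-ixZ/2}$, with the following property. For every $|\beta|\le A^3/6$, a circuit with two further uses maps $\chi(x)$ to within $2A^s$ of $e^{i\beta\sin x}\chi(x)$, for all real $x$. Ancillas start in $|0\rangle$ and are returned to it within this error.*

*Proof of Theorem 2.* For the upper bound, write $x_j=t(2\Phi(\zeta_j)-1)$, where $\Phi$ is the normal distribution function. Since $|\partial_jf|\le r$, we have $\|\nabla_\zeta f\|^2\le r^2t^2d$. Hermite degrees above $2r^2t^2d/\epsilon$ carry weight at most $\epsilon/2$. At most $(d+1)^{2r^2t^2d/\epsilon}$ coefficients remain, and we estimate them as in SI D.

For the lower bound, put $q=\lfloor r/6\rfloor$, so that $18/q\le120/r$. Let $v=\mathbb E\sin^2x_j=\Theta(t^2)$ and $n=\lceil36d^{16/q}/v\rceil$. Let $k$ be the largest power of $b$ with $kn\le d$. Then
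$$k=\Omega(t^2d^{1-16/q})=\Omega\big(d^{2/q}\cdot t^2d^{1-120/r}\big).\tag{6}$$
Take disjoint groups $I_1,\dots,I_k$ of $n$ angles and define
$$y_i=\sigma^{-1}\sum_{j\in I_i}\sin x_j,\qquad\sigma=\sqrt{nv}\ge6d^{8/q}.$$
These variables are independent and symmetric, with variance one and fourth moment at most $3+\sigma^{-2}\le4$. Lemma 1 applies with $\kappa=\lfloor k/20\rfloor$.

Set $A=d^{-1/q}$ and $s=2q$. Prepare all the states $\chi(x_j)$ in parallel, using $4q$ layers. A call to $\mathcal O_y$ is the product of the phases $e^{i(\beta_i/\sigma)\sin x_j}$ over $i$ and $j\in I_i$. Their coefficients satisfy
$$|\beta_i|/\sigma\le d^{5/q}/(6d^{8/q})=A^3/6.$$
Lemma 4, controlled on $\beta$, implements all these phases in two layers. The total is $6q\le r$ layers, and any remaining layers act on idle qubits. The accumulated error is at most $2qdA^s=2q/d$.

We obtain a $(\kappa,O(1/\log d))$-digitizer. It has polynomial size, because each catalyst has constant dimension and each $\beta_i$ takes polynomially many values.

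The circuit for $f_g$ contains $g$ in one oracle gate, and its other gates are known. Each coherent use of the circuit or its inverse therefore costs one quantum query to $g$. Lemma 3 and (6) prove the lower bound. ∎

### 2. Proof of Lemma 4

Write $z=e^{ix}$. Two uses of the rotation can multiply three orthogonal sectors by $1$, $z$ and $\bar z$. To do so, set the rotated qubit to the successive values $01$, $11$ or $00$, according to the sector. Repeating this $s$ times prepares
$$\chi(x)=c_2\sum_{n=-s}^sA^{|n|}z^n|n\rangle,$$
where $c_2\le1$ is the normalization.

Define a weighted cyclic shift by $E|n+1\rangle=A^{|n|-|n+1|}|n\rangle$ for $-s\le n<s$, and $E|-s\rangle=|s\rangle$. Then
$$\|E^{\pm1}\|\le1/A,\qquad\|(E-z)\chi\|\le2A^s.\tag{7}$$
Let $S=(E-E^{-1})/(2i)$ and $T_u=e^{iuS}$. For $|u|\le A^3/6$, we have $\|T_u\|\le e^{1/24}$. By (7), $\|(S-\sin x)\chi\|\le2A^{s-1}$. Duhamel's formula gives
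$$\|T_\beta\chi-e^{i\beta\sin x}\chi\|\le A^s.\tag{8}$$

The operator $T_\beta$ does not depend on $x$, but it is not unitary. The two uses of the rotation will compensate for this. Put
$$N=\tfrac12\big(E^{-1}+(E^{-1})^\dagger\big),\qquad K=\int_0^\beta T_u^\dagger NT_u\,du.$$
Then $E^\dagger NE-N=iS-iS^\dagger$. Since $E$ commutes with $T_u$, integration gives
$$E^\dagger KE-K=T_\beta^\dagger T_\beta-I.\tag{9}$$
Moreover, $K$ is Hermitian and $\|K\|\le|\beta|e^{1/12}/A\le\lambda$, where $\lambda=A^2/3$. Define
$$K_1=\lambda I+K,\qquad K_0=I-K_1-\lambda E^\dagger E.$$
Both are positive semidefinite, because $0\preceq K_1\preceq2\lambda I\preceq I/6$ and $\lambda E^\dagger E\preceq I/3$.

Consider two maps into three copies of $\mathbb C^{2s+1}$:
$$
\begin{aligned}
\mathsf Jv&=\big(\sqrt{K_0}\,v,\ \sqrt{K_1}\,v,\ \sqrt\lambda\,Ev\big),\\
\mathsf Dv&=\big(\sqrt{K_0}\,v,\ \sqrt{K_1}\,Ev,\ \sqrt\lambda\,v\big).
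\end{aligned}
$$
The first is an isometry. By (9), $\mathsf D^\dagger\mathsf D=T_\beta^\dagger T_\beta$, so $\mathsf W=\mathsf DT_\beta^{-1}$ is also an isometry.

Apply $\mathsf J$ and multiply the sectors by $1,z,\bar z$. By (7), the result differs from $\mathsf D\chi=\mathsf WT_\beta\chi$ by at most $\sqrt{3\lambda}\cdot2A^s\le A^s$. Finally, apply the inverse of a unitary extension of $\mathsf W$. Together with (8), this gives error at most $2A^s$. ∎

## SI F. Computational hardness—Proof of Theorem 3

We use the digitizer of SI E, with $\tilde y$ computed from the first $O(\log d)$ binary digits of each rescaled angle. Its function $c$ then has a polynomial-size classical circuit.

**Part 1.** Split the angles into $m=\lceil2/\alpha\rceil$ equal groups, discarding any remainder. In parallel, digitize each group to $\kappa_0=\Theta(d^{1-16/q})$ bits. The concatenation is a $(\kappa,o(1))$-digitizer with $\kappa=m\kappa_0$. Apply an amplified quantum circuit for the function $g$ in (A). The expectation value satisfies $\|f-g\circ c\|=o(1)$.

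Suppose a classical circuit $h$ has risk at most $1/4$. Then $\operatorname{sign}h(x)\ne g(c(x))$ with probability at most $1/4+o(1)$.

Given $u=(u_1,\dots,u_m)$, sample the $i$th group of angles until its label is $u_i$, stopping after $\kappa_02^{\kappa_0}$ trials. If $u$ has the law of $c(x)$, a group with label probabilities $p_v$ fails with probability
$$\sum_vp_v(1-p_v)^{\kappa_02^{\kappa_0}}\le1/\kappa_0.$$
For uniform $u$, the resulting pair $(u,x)$ is therefore within $o(1)$ in total variation of $(c(x),x)$. Thus $\operatorname{sign}h(x)=g(u)$ with probability greater than $2/3$.

Fixing the random bits gives a classical circuit of size $|h|+\operatorname{poly}(d)2^{\alpha\kappa/2}$. By (A), $|h|\ge2^{\alpha\kappa-1}\ge2^{d^{1-120/r}}$ for large $d$.

**Part 2.** Use one digitizer and the keyed function in (B). Given the key, $g\circ c$ is a polynomial-size classical simulator with risk $o(1)$.

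Suppose a learner runs in time $T<2^{d^{1-120/r}}=2^{o(\kappa)}$. Given an oracle for $g$, run the learner and clip its output to $[-1,1]$. Use constantly many samples to estimate $\|h-g\circ c\|^2$ to within $1/20$, with confidence $0.99$. Accept if the estimate is at most $3/8$.

A keyed function is accepted with probability at least $0.65$. By Lemma 3 with $\epsilon=1/2$, a random function is accepted with probability at most $0.02$. The distinguisher has size $2^{o(\kappa)}$, contradicting (B). ∎

## SI G. Limits of subadditive resource measures—Proof of Corollary 1

By properties 1 and 2, every $r$-layer circuit has resource at most $r\mathcal R(R)$. Property 3 and Theorem 2 give
$$d^{1-120/r}\le O\big((1+r\mathcal R(R))\log d\big)$$
for every fixed $r>120$. Hence $\mathcal R(R)\ge d^{1-o(1)}$.

It remains to bound $Q_1$. We use an induction on the hypercube in the style of [27]. Write $V_0|0\rangle=\sum_{u\in\{0,1\}^d}\sqrt{\mu(u)}\,e_u$, where $e_u$ is a unit vector whose rotated qubits have value $u$. The Fourier coefficients of $f$ are
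$$\hat f(\omega)=\sum_u\sqrt{\mu(u)\mu(u+\omega)}\,\langle e_u,Oe_{u+\omega}\rangle,\qquad\omega\in\{0,\pm1\}^d.$$
Put $\phi(\omega)=\sum_u\sqrt{\mu(u)\mu(u+\omega)}$. By Cauchy–Schwarz,
$$\sum_{\omega:\phi(\omega)>0}\frac{|\hat f(\omega)|^2}{\phi(\omega)}\le\sum_{u,v}\frac{\mu(u)+\mu(v)}2|\langle e_u,Oe_v\rangle|^2\le1.$$
The frequencies with $\phi(\omega)\le\epsilon/4$ therefore carry weight at most $\epsilon/4$.

For nonnegative functions $F,G$ on $\{0,1\}^d$ and $p\ge1$, we claim that
$$\sum_\omega\Big(\sum_uF(u)G(u+\omega)\Big)^p\le\big[1+2(4/5)^p\big]^d\|F\|_2^p\|G\|_2^p.\tag{10}$$
For $d=1$, normalize $F=(\cos\varphi,\sin\varphi)$ and $G=(\cos\psi,\sin\psi)$, and put $s=|\sin(\varphi-\psi)|$. The three inner sums are at most $\sqrt{1-s^2}$, $(1+s)/2$ and $1/2$. One of the first two bounds is at most $4/5$, which proves this case. For larger $d$, split on the last coordinate. Apply Minkowski's inequality and the induction hypothesis, followed by the case $d=1$ for the norms of the slices.

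Take $F=G=\sqrt\mu$ and $p=\lceil\log_{5/4}(2d)\rceil$ in (10). At most $n_0=\lceil e(4/\epsilon)^p\rceil=\operatorname{poly}(d)$ frequencies have $\phi(\omega)>\epsilon/4$.

By Hoeffding's inequality, $O(dn_0/\epsilon)$ random queries estimate all $3^d$ coefficients to within $\sqrt{\epsilon/n_0}/6$, with probability at least $2/3$. Keep the $n_0$ largest estimates. The risk is at most
$$\big(\sqrt\epsilon/2+\sqrt\epsilon/3\big)^2+\epsilon/36<\epsilon.\qquad∎$$
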